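\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}

\title{Distribution-free prediction for count response:\\ the minimax rate has an iterated logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts are commonly predicted by $\exp(x^\top\theta)$ with a sparse vector $\theta$. We ask how closely the squared prediction risk of the best such predictor can be approached when no model is assumed. For $n$ observations, $d$ features and sparsity $s\ge3$, we show that the minimax excess risk is of order
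\[
\frac{s\log(ed/s)+s\log\log(n/s)}{n}.
\]
The covariates and coefficients are unrestricted, and no Bernstein condition is needed. The response only has to satisfy a conditional second moment bound, which allows overdispersion, zero inflation and heavy tails. A sparse exponential weighting procedure attains the rate, in expectation and with exponential confidence, without knowing $s$. The iterated logarithm cannot be removed by any estimator. Log-linear prediction therefore lies strictly between linear prediction, whose rate has no logarithm of $n$, and prediction with general parametric classes, whose rate has a full one.
\end{abstract}

\section{Introduction}

Counts such as hospital days, species abundances and sequencing reads are usually predicted through a log link, that is, by $\exp(x^\top\theta)$. When features are numerous, $\theta$ is taken to be sparse. Most of the theory is tied to a Poisson or negative binomial likelihood. It includes Kullback--Leibler bounds for penalized estimators \cite{AG,ZA}, Hellinger bounds for robust estimators \cite{BC}, and the analysis of maximum likelihood under Gaussian design \cite{LR}.

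Mai \cite{Mai} proposed to drop the likelihood and to compete with the best sparse log-linear predictor in squared risk. For a Gibbs posterior with a scaled Student prior, he obtained an excess risk of order $s\log(n\sqrt d/s)/n$. His result requires a bound on $\|\theta\|_1$, a moment bound on the design, a Lipschitz loss and a condition of Bernstein type. The last requirement is substantial, because the log-linear predictors do not form a convex set. This leaves open the question behind the model-free formulation: what is the best guarantee when these conditions are not available?

Two benchmarks are known. For linear predictors in dimension $s$, Forster and Warmuth \cite{FW} obtained the rate $s/n$ with no condition on the design or the coefficients; see \cite{MVZ} for unbounded responses and deviation bounds. For bounded classes of Vapnik--Chervonenkis (VC) type and dimension $s$, Rakhlin, Sridharan and Tsybakov \cite{RST} obtained $s\log(en/s)/n$, and showed that some classes need the logarithm. Their theorem can be applied to clipped log-linear predictors on each support. After aggregating the supports, it gives $[s\log(ed/s)+s\log(en/s)]/n$ for bounded counts. To our knowledge, this is the best existing bound for the problem.

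We show that neither benchmark gives the answer. The minimax rate is
\[
[s\log(ed/s)+s\log\log(n/s)]/n,
\]
up to universal constants. The upper bound holds for unbounded counts with two conditional moments. The lower bound holds already for binary responses and three covariates, so the Forster--Warmuth theorem has no analogue for the log link. We also show that predictions, rather than parameters, must be averaged: no estimator of the form $\exp(x^\top\hat\theta)$ can improve on the order $n^{-1/2}$.

Our estimator is a progressive mixture \cite{Cat04,DT} with a sparsity pattern prior \cite{AL,RT}. Within each pattern, the prior is built from part of the sample. Its construction borrows empirical nets from \cite{RST}, design-dependent Gaussian priors as in \cite{QRZ}, subsampling arguments from \cite{CS,Cohen}, and the idea of sample compression \cite{LW}. The main new ingredient is Proposition \ref{prop_contract}. It shows that $O(s)$ observations suffice either to reduce by a constant factor the description length of the region where a predictor is large, or to reveal a much better predictor. This step is repeated $O(\log\log(n/s))$ times.

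Section \ref{sc_method} describes the problem and the procedure. Section \ref{sc_theory} states the results, and Section \ref{sc_concl} discusses their limits. All proofs are in Appendix \ref{sc_proofs}.

\section{Problem and method}\label{sc_method}

\subsection{Problem statement}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times\mathbb N$ with unknown law $\mathbf P$. The risk of a predictor $g:\R^d\to[0,\infty)$ is
\[
R(g)=\E(Y-g(X))^2 .
\]
We write $R(\theta)$ for the risk of $x\mapsto\exp(x^\top\theta)$, which may be infinite. The goal is a predictor $\hat g$ whose risk is close to $\inf_{\|\theta\|_0\le s}R(\theta)$. The regression function need not be log-linear, and neither need $\hat g$. No relation between $n$ and $d$ is imposed. Put
\[
\psi(s)=s\log(ed/s)+s\log\log(e^e+n/s),\qquad 1\le s\le d .
\]

\subsection{A sparse EWA approach}

Let $M$ be the constant of Assumption \ref{as} below. Split the sample into eight blocks $\cD_1,\dots,\cD_8$ of size $N=\lfloor n/8\rfloor$. (If $n<8$, take $\hat g=0$.)

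Let $\pi$ be a prior on predictors with values in $[0,M]$, and number the observations of one block by $i=1,\dots,N$. Starting from $\rho_1=\pi$, define
\begin{align}
p_i&=\int g\,\rho_i({\rm d}g),\qquad
\rho_{i+1}({\rm d}g)\propto\bigl[1+z_i(g)+z_i(g)^2\bigr]\rho_i({\rm d}g),\label{eq_update}\\
z_i(g)&=\frac{(Y_i-p_i(X_i))^2-(Y_i-g(X_i))^2+\frac12(g(X_i)-p_i(X_i))^2}{16M^2}.\nonumber
\end{align}
We call $N^{-1}\sum_{i\le N}p_i$ the \emph{aggregate} of $\pi$ on that block.

With $e^z$ in place of $1+z+z^2$, and without the third term of $z_i$, the measures $\rho_i$ would be the Gibbs posteriors of the exponentially weighted aggregate (EWA). The polynomial factor protects against heavy tails, as in \cite{Cat12}. The third term is a correction of the kind used in \cite{Win,HZC} to obtain deviation bounds.

Our estimator $\hat g$ is the aggregate on $\cD_8$ of the prior
\begin{equation}\label{eq_prior}
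\pi\propto\sum_{\emptyset\ne S\subset\{1,\dots,d\}}2^{-|S|}\binom d{|S|}^{-1}\pi_S .
\end{equation}
Each $\pi_S$ uses only $\cD_1,\dots,\cD_7$ and the features in $S$. It is constructed in Appendix \ref{sc_fast}, along the following lines.
\begin{enumerate}
\item A pilot estimator and a random subsample split the feature space into points of low and of high leverage.
\item At points of low leverage, a Gaussian prior on the coefficients is used.
\item At points of high leverage, a good log-linear predictor is small except on a rare set. The prior draws a candidate for this set, then fits the predictor separately on and off it.
\end{enumerate}

\section{Theoretical results}\label{sc_theory}

\subsection{Assumptions}

We use a single condition.

\begin{assume}\label{as}
For a known $M\ge1$, almost surely $\E[Y^2\mid X]\le M\,\E[Y\mid X]<\infty$.
\end{assume}

The condition implies $\E[Y\mid X]\le M$. It holds in each of the following cases:
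\begin{itemize}
\item $Y\le M$ almost surely;
\item $Y$ is conditionally Poisson with mean at most $\mu$, with $M=1+\mu$;
\item $Y$ is conditionally negative binomial with mean at most $\mu$ and dispersion parameter $\alpha$, with $M=1+\mu+\mu/\alpha$.
\end{itemize}
It is preserved, with the same $M$, by mixing and by arbitrary covariate-dependent zero inflation. It requires no moment of $Y$ beyond the second, and nothing of $X$.

\subsection{Slow rates}

We first explain why the estimator must leave the log-linear class. This is an instance of a known effect of non-convexity \cite{LBW}.

\begin{prop}\label{prop_slow}
Let $d=1$. For every $n$ and every possibly randomized estimator $\hat\theta$, there is a law with $X\in\{-1,1\}$ and $Y\in\{0,8\}$ such that
\[
\E R(\hat\theta)-\min_\theta R(\theta)\ge n^{-1/2}.
\]
\end{prop}

This covers both a posterior draw and a posterior mean of $\theta$, whatever the prior and temperature. In particular, the Bernstein-type conditions cannot be removed from the fast rates of \cite{Mai}.

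\subsection{Fast rates}

Our main result is a sparsity oracle inequality with leading constant one.

\begin{theorem}\label{thm_upper}
There is a universal constant $C$ such that, under Assumption \ref{as},
\[
\E R(\hat g)\le\min_{1\le s\le d}\Bigl\{\inf_{\|\theta\|_0\le s}R(\theta)+CM^2\,\frac{\psi(s)}n\Bigr\}.
\]
Moreover, for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
R(\hat g)\le\min_{1\le s\le d}\Bigl\{\inf_{\|\theta\|_0\le s}R(\theta)+CM^2\,\frac{\psi(s)+\log(2/\varepsilon)}n\Bigr\}.
\]
\end{theorem}

The estimator depends on neither $s$ nor $\varepsilon$. The bounds involve no norm of $\theta$ and no characteristic of the design.

\begin{rmk}
When $d\ge n$, as in \cite{Mai}, the rate is $s\log(ed/s)/n$. For bounded responses, that case can also be deduced from \cite{RST}, as explained in the introduction. The deduction gives this rate only when $d/s$ is at least a power of $n/s$. Theorem \ref{thm_upper} gives it as soon as $d/s$ is at least a power of $\log(n/s)$, and the next theorem shows that this is the true boundary.
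\end{rmk}

\subsection{Optimality}

\begin{theorem}\label{thm_lower}
There is a universal $c>0$ with the following property. Let $n,M\ge1$ and $3\le s\le d$ be integers. For every estimator $\tilde g$, there is a finitely supported law with $Y\in\{0,1,M\}$ such that
\[
\E R(\tilde g)-\inf_{\|\theta\|_0\le s}R(\theta)\ge cM^2\min\{1,\psi(s)/n\}.
\]
\end{theorem}

These laws satisfy Assumption \ref{as}. Any predictor with values in $[0,M]$ has excess risk at most $M^2$, so the two theorems determine the minimax rate.

\begin{cor}
Let $\mathcal P_M$ be the set of laws satisfying Assumption \ref{as}. Uniformly in $n\ge1$, $M\ge1$ and $3\le s\le d$,
\[
\inf_{\tilde g}\sup_{\mathbf P\in\mathcal P_M}\Bigl\{\E R(\tilde g)-\inf_{\|\theta\|_0\le s}R(\theta)\Bigr\}\asymp M^2\min\{1,\psi(s)/n\}.
\]
In particular, for $s=d\le n$ the rate is $M^2d\log\log(e^e+n/d)/n$.
\end{cor}

\begin{rmk}
Here is an informal reason for the iterated logarithm. Consider many sites, each observed a few times. A log-linear predictor in three variables can single out any one site. Suppose that about $b_j$ sites show $j$ nonzero counts. By Robbins' formula \cite{Rob}, an estimator can lower its risk by roughly $b_{j+1}^2/(nb_j)$ on those sites. A good site can therefore be hidden, without giving the estimator anything in return, as long as $b_{j+1}\ll\sqrt{b_j}$. Starting from $b_0\approx n$, one can take square roots about $\log\log n$ times.
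\end{rmk}

\begin{rmk}
For binary responses and large $n/s$, the lower bound $cs\log\log(n/s)/n$ also holds for predictors $\phi(x^\top\theta)$ with $\phi$ the logistic, probit or ReLU function. Step 2 of its proof uses only that $\phi$ takes the value $1/2$ and tends to $0$ at $-\infty$. The one change is to let $Y$ be Bernoulli with mean $\phi(0)$ at $X=0$.
\end{rmk}

\section{Conclusion}\label{sc_concl}

We have determined the minimax rate of model-free sparse log-linear prediction of counts in squared risk. It is attained by exponential weighting of predictions, with no condition on the design, the coefficients or the curvature of the risk.

The result is statistical. Our prior enumerates supports and subsamples, and we do not claim that the estimator can be computed in polynomial time. It also uses the value of $M$. We have not settled whether the iterated logarithm is needed for $s\le2$, or whether the upper bound persists under the weaker condition $\E[Y^2\mid X]\le M^2$.

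\appendix
\section{Proofs}\label{sc_proofs}

The letters $c,C$ denote universal constants that may change between lines. We write $\mathcal K$ for the Kullback--Leibler divergence, and adopt the usual measurability conventions for suprema and selections. The lemmas are collected in Appendix \ref{sc_lemmas}.

\subsection{Proof for slow rate}

\begin{proof}[\bf Proof of Proposition \ref{prop_slow}]
Let $X$ be uniform on $\{-1,1\}$. Let $Y\in\{0,8\}$ have conditional mean $4+\delta X$, where $\delta=\pm n^{-1/2}$. Then
\[
R(\theta)=\E Y^2-9+2(\cosh\theta-2)^2-2\delta\sinh\theta .
\]
Comparing with the solutions of $\cosh\theta=2$ shows that the excess risk is at least $2\sqrt3\,|\delta|$ whenever $\delta\theta\le0$.

The $\chi^2$ divergence between the two laws of one observation is at most $4/(15n)$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $\sqrt{2/15}$. Under one of them, $\delta\hat\theta\le0$ thus has probability at least $0.3$. Finally, $0.6\sqrt3>1$.
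\end{proof}

\subsection{Proof for fast rate}\label{sc_fast}

\paragraph{Notation.}
Divide $Y$ and all predictors by $M$. Put $g_\vartheta(x)=e^{x^\top\vartheta}/M$ and $m(X)=\E[Y\mid X]$. Then $\E[Y^2\mid X]\le m(X)\le1$. Since $(y-b)_+\le y^2/(4b)$,
\begin{equation}\label{eq_trunc}
\E[Y\wedge b\mid X]\ge\Bigl(1-\frac1{4b}\Bigr)m(X),\qquad b>0 .
\end{equation}
For a function $f$ of one observation, write $Qf=N\,\E f$, and let $Q_jf$ be the sum of $f$ over $\cD_j$. Sets are identified with their indicators. The \emph{gain} of a predictor is
\[
G(g)=Q(2Yg-g^2)=N[\E Y^2-R(g)].
\]
It is additive over predictors with disjoint supports. For $[0,1]$-valued predictors, $|G(g)-G(g')|\le2Q|g-g'|$. Clipping increases the gain:
\begin{equation}\label{eq_clip}
G(g\wedge1)\ge G(g)+Q(g-1)_+^2 .
\end{equation}

For a prior on $[0,1]$-valued predictors, put
\[
F(\pi)=32\log\int e^{G(g)/32}\,\pi({\rm d}g).
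\]
We use three properties of $F$.
\begin{itemize}
\item If $\pi\ge e^{-a}\pi'$, then $F(\pi)\ge F(\pi')-32a$. In particular, an atom $g$ of mass $e^{-a}$ gives $F(\pi)\ge G(g)-32a$.
\item $F(\pi)\ge\int G\,{\rm d}\rho-32\mathcal K(\rho\|\pi)$ for every $\rho$, by the Donsker--Varadhan formula.
\item $F$ is additive for sums of independent random predictors supported on two fixed disjoint sets.
\end{itemize}

Fix a support $S$ of size $s$, and regard features and parameters as elements of $\R^s$. Put $\ell=\log(N/s)$. Let $\ell_0$ be a large universal constant, chosen after the constants in the three propositions below. If $\ell<\ell_0$, let $\pi_S$ be the point mass at the zero predictor. Otherwise put
\[
W=s\ell^3,\qquad \tau=\ell^{-7},\qquad V=s\ell^{18}.
\]
The three propositions assume $\ell\ge\ell_0$.

For $A\subset\R^s$, let $\cN_j(A)$ be a smallest set of parameters such that every $\vartheta$ has a $\vartheta'\in\cN_j(A)$ with
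\[
Q_j\bigl(|g_\vartheta\wedge2-g_{\vartheta'}\wedge2|\one_A\bigr)\le s .
\]
We call $\vartheta'$ the \emph{neighbour} of $\vartheta$. Each observation of $\cD_6$ receives an independent Bernoulli \emph{mark} $B_i$ with mean $Y_i\wedge1$. The marks are drawn by the prior, so the final estimator is not randomized.

Given $t\ge1$, an event is \emph{likely} if its probability is at least $1-Ce^{-t}$. Each step is conditional on the earlier blocks and on the likely events already obtained, of which there are boundedly many. No construction uses $\mathbf P$, $t$ or the comparison vector $\theta$.

\begin{prop}\label{prop_support}
One can construct $\pi_S$ from $\cD_1,\dots,\cD_7$ so that, for every $\theta\in\R^s$ with $R(\theta)<\infty$ and every $t\ge1$, it is likely that
\[
F(\pi_S)\ge G(g_\theta)-C(s\log\ell+t).
\]
\end{prop}

\begin{proof}[\bf Proof of Theorem \ref{thm_upper}]
Let $\theta$ have finite risk and be supported in $S$, with $|S|=s$. If $\ell<\ell_0$, then $F(\pi_S)=0$ and $G(g_\theta)\le N\le Cs$. Otherwise apply Proposition \ref{prop_support}. The weight of $\pi_S$ in \eqref{eq_prior} is at least $(2ed/s)^{-s}$. In both cases it is therefore likely that
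\[
F(\pi)\ge G(g_\theta)-C(\psi(s)+t).
\]
Lemma \ref{lem_agg} and Markov's inequality give $G(\hat g)\ge F(\pi)-32t$ with probability at least $1-e^{-t}$.

Divide by $N$ and restore the scale $M$. Take $t=\log(C/\varepsilon)$, and a deterministic pair $(s,\theta)$ within $M^2/n$ of the minimum in the statement. This gives the deviation bound. Integrating the tail in $t$ gives the bound in expectation.
\end{proof}

We reduce Proposition \ref{prop_support} to the case of a comparison predictor with small norm.

\begin{prop}\label{prop_small}
Fix $E\subset\R^s$. From $E$, the blocks $\cD_5,\cD_6,\cD_7$ and the marks, one can construct a prior $\pi^E$ on predictors vanishing off $E$ with the following property. If $Q(g_\theta^2\one_E)\le W$ and $1\le t\le s\ell$, it is likely that
\[
F(\pi^E)\ge G(g_\theta\one_E)-C(s\log\ell+t).
\]
\end{prop}

For a positive semidefinite matrix $H$ with pseudo-inverse $H^+$, put $\lambda_H(x)=x^\top H^+x$ if $x$ is in the range of $H$. Otherwise put $\lambda_H(x)=\infty$.

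\begin{proof}[\bf Proof of Proposition \ref{prop_support}]
\textit{Step 1, construction.}
Let $\cN=\cN_1(\R^s)$. Let $p$ be the aggregate on $\cD_2$ of the uniform prior on $\{g_\vartheta\wedge1:\vartheta\in\cN\}$. Let $\theta_0$ minimize $Q_3(g_\vartheta\wedge2-p)^2$ over $\cN$, and put $w=(g_{\theta_0}\wedge1)^2$.

With probability $1/2$, the prior $\pi_S$ returns $p$. Otherwise it proceeds as follows.
\begin{enumerate}
\item Retain each $i\in\cD_4$ independently with probability $w(X_i)/\ell$. Let $H$ be the sum of $X_iX_i^\top$ over the retained points, and put $E=\{\lambda_H>1\}$.
\item Draw $v$ from the centred Gaussian law with covariance $H^+$. Off $E$, predict by $f_v\wedge1$, where
\[
f_v(x)=g_{\theta_0}(x)\exp\bigl(x^\top v-\ell^{-3}\lambda_H(x)/2\bigr).
\]
\item Draw the marks. On $E$, predict by an independent draw from $\pi^E$.
\end{enumerate}

\textit{Step 2, the pilot.}
By Lemma \ref{lem_vc}, it is likely that $\log|\cN|$ and $Q|g_\theta\wedge2-g_{\theta'}\wedge2|$ are at most $C(s\ell+t)$, where $\theta'$ is the neighbour of $\theta$. Apply Lemma \ref{lem_agg} and Markov's inequality to the atom $g_{\theta'}\wedge1$, and then replace $\theta'$ by $\theta$. It is likely that
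\[
G(p)\ge G(g_\theta\wedge1)+\tfrac14Q(g_\theta\wedge1-p)^2-C(s\ell+t).
\]
By \eqref{eq_clip}, this implies
\[
G(p)\ge G(g_\theta)+\tfrac18Q(g_\theta-p)^2-C(s\ell+t).
\]
The atom $p$ proves the proposition if $t>s\ell$, or if $Q(g_\theta-p)^2$ exceeds a large multiple of $s\ell$. We may therefore assume
\[
t\le s\ell,\qquad Q(g_\theta-p)^2\le Cs\ell .
\]

It follows that $Q(g_{\theta'}\wedge2-p)^2\le Cs\ell$. By Lemma \ref{lem_bern} with $\eta=1/2$ and a union bound over $\cN$, it is likely that $Q(g_{\theta_0}\wedge2-p)^2\le Cs\ell$ as well. Put $u=\theta-\theta_0$. Pointwise,
\[
w\,[1\wedge(x^\top u)^2]\le C\bigl[(g_{\theta_0}\wedge2-p)^2+(g_\theta-p)^2\bigr].
\]
Indeed, where $g_{\theta_0}\ge2$, the first square is at least $1$. Elsewhere, use $|e^a-1|\ge(1\wedge|a|)/2$. Since also $|\sqrt w-p|\le|g_{\theta_0}\wedge2-p|$, we obtain
\begin{equation}\label{eq_pilot}
Q\bigl(w[1\wedge(X^\top u)^2]\bigr)\le Cs\ell,\qquad Q(g_\theta-\sqrt w)^2\le Cs\ell .
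\end{equation}

\textit{Step 3, the subsample.}
By Lemma \ref{lem_bern}, it is likely that the first bound in \eqref{eq_pilot} also holds with $Q_4$ in place of $Q$. Call $x$ \emph{regular} if $|x^\top u|\le1$. Given $\cD_4$, the probability that only regular points are retained is at least
\[
\exp\bigl\{-2\ell^{-1}Q_4(w\one_{\{|X^\top u|>1\}})\bigr\}\ge e^{-Cs}.
\]
Let $\nu$ be the law of the subsample conditioned on this event. Under $\nu$, points are retained independently with probability $w_0(X_i)/\ell$, where $w_0=w\one_{\{|x^\top u|\le1\}}$. Hence $\E_\nu u^\top Hu\le Cs$.

Under the joint law of $\cD_4$ and $\nu$, the vectors $X_i\one_{\{i\text{ retained}\}}$ are i.i.d. Lemma \ref{lem_lev} gives
\[
\E\,\E_\nu\exp\Bigl\{\frac{Q(w_0[1\wedge\lambda_H])}{16\ell}\Bigr\}\le e^s .
\]
By the inequalities of Markov and Jensen, it is likely that
\[
\E_\nu Q(w_0[1\wedge\lambda_H])\le16\ell(s+t)\le Cs\ell^2 .
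\]
Now use $g_\theta^2\le2w+2(g_\theta-\sqrt w)^2$, the bounds \eqref{eq_pilot}, and Markov's inequality under $\nu$. With $\nu$-probability at least $1/2$,
\begin{equation}\label{eq_good}
u^\top Hu\le Cs,\qquad Q(g_\theta^2[1\wedge\lambda_H])\le Cs\ell^2\le W .
\end{equation}
Call a subsample \emph{good} if \eqref{eq_good} holds. Good subsamples have prior probability at least $e^{-Cs}$.

\textit{Step 4, points of low leverage.}
Fix a good subsample. Let $\rho$ be the Gaussian law with mean $HH^+u$ and covariance $\ell^{-3}H^+$. Its divergence from the prior law of $v$ is at most
\[
\tfrac12u^\top Hu+\tfrac32s\log\ell\le Cs\log\ell .
\]
For $x\notin E$ and $v\sim\rho$, the variable $x^\top v$ is Gaussian with mean $x^\top u$ and variance $\ell^{-3}\lambda_H(x)\le1$. Thus $f_v(x)$ has mean exactly $g_\theta(x)$, and variance at most $2\ell^{-3}\lambda_H(x)g_\theta(x)^2$. By \eqref{eq_good},
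\[
\int G(f_v\one_{E^c})\,\rho({\rm d}v)\ge G(g_\theta\one_{E^c})-2s .
\]
By \eqref{eq_clip} and the Donsker--Varadhan formula, the prior used off $E$ has $F\ge G(g_\theta\one_{E^c})-Cs\log\ell$.

\textit{Step 5, points of high leverage.}
For a good subsample, $Q(g_\theta^2\one_E)\le W$, so Proposition \ref{prop_small} applies. Draw the subsample from its prior law conditioned on being good, and draw the marks. By Fubini's theorem and Markov's inequality, it is likely over $\cD_5,\cD_6,\cD_7$ that the conclusion of that proposition holds with probability at least $1/2$ over these draws.

Such draws have total prior mass at least $e^{-Cs}$. For each of them, additivity shows that the conditional prior has $F\ge G(g_\theta)-C(s\log\ell+t)$. The result follows.
\end{proof}

The next statement is the core of the argument. For a fixed $E$, put
\[
T_\vartheta=\{x\in E:g_\vartheta(x)\ge\tau/e\},\qquad A_\theta=\{x\in E:\tau\le g_\theta(x)\le2\}.
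\]

\begin{prop}\label{prop_contract}
Fix $E$ and $\Theta\subset\R^s$. From these sets and the marked block $\cD_6$, one can construct a family $\mathcal H$ of at most $e^{s\ell^2}$ predictors with values in $[0,1]$ and vanishing off $E$, and a finitely supported probability $\hat\mu$ on $\{\emptyset\}\cup\{T_\vartheta:\vartheta\in\Theta\}$, with the following property.

Suppose that $Q(T_\vartheta)\le V$ for all $\vartheta\in\Theta$. Let $\theta\in\Theta$ and $1\le t\le s\ell$. Then it is likely that at least one of the following holds:
\begin{itemize}
\item[(a)] some $f\in\mathcal H$ has $G(f)\ge V$;
\item[(b)] some $T$ satisfies $\log(1/\hat\mu(T))+Q(Y\one_{A_\theta\setminus T})\le C(s\log\ell+t)$.
\end{itemize}
\end{prop}

\begin{proof}[\bf Proof of Proposition \ref{prop_contract}]
Identify $\cD_6$ with its set of indices. Put
\[
D=4(s+1),\qquad K=\lceil3\log\ell\rceil,\qquad N_0=N-KD .
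\]
For $\ell\ge\ell_0$, we have $KD\le s\ell$ and $N_0\ge D$. We write $\|\cdot\|$ for the total mass of a measure, and $I-i$ for $I\setminus\{i\}$.

\textit{Step 1, describing a set by $D$ observations.}
Let $L$ be a set of $D$ indices. Partition $[\log\tau,\log2]^L$ into at most $\ell^{11D}$ boxes with sides at most $\ell^{-10}$. For each box that contains $(\log g_\vartheta(X_i))_{i\in L}$ for some $\vartheta\in\Theta$, choose one such $\vartheta$. Let $\cT(L)$ be the resulting family of sets $T_\vartheta$. It depends on $\cD_6$ only through $(X_i)_{i\in L}$.

\smallskip
\emph{Claim. Let $U$ be a set of indices with $D\le|U|\le3V$ and $X_i\in A_\theta$ for all $i\in U$. There are $L\subset U$ of size $D$ and $T\in\cT(L)$ such that $X_i\in T$ for all but at most $s$ indices of $U$.}
\smallskip

To prove it, apply Lemma \ref{lem_bss} to the vectors $(1,X_i)$, $i\in U$. Let $L\subset U$ have size $D$ and contain the support of the weights $\omega_i$. The first coordinate gives $\sum_i\omega_i\le9|U|$. Let $\vartheta$ be the parameter chosen for the box of $\theta$. Then
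\[
\sum_{i\in U}\bigl(X_i^\top(\vartheta-\theta)\bigr)^2
\le\sum_{i\in L}\omega_i\bigl(X_i^\top(\vartheta-\theta)\bigr)^2\le27V\ell^{-20}\le s .
\]
If $i\in U$ and $X_i\notin T_\vartheta$, then $X_i^\top(\vartheta-\theta)<-1$. This proves the claim.

\textit{Step 2, construction.}
We define objects indexed by the subsets $I\subset\cD_6$ with $|I|\ge N_0$. Those indexed by $I$ depend only on the marked observations in $I$.

For $|I|=N_0+kD$ with $0\le k\le K$, we define weights $\gamma^I(L)$ on the $D$-subsets of $I$, and put
\[
\mu^I=\ell^{-11D}\sum_L\gamma^I(L)\sum_{T\in\cT(L)}\delta_T .
\]
Thus $\|\mu^I\|\le\|\gamma^I\|$. At level $k=0$, let $\gamma^I$ be the uniform probability.

Suppose that level $k<K$ has been defined. For $|I|=N_0+kD+j$ with $0\le j\le D$, we define weights $\alpha_k^I(T,L)$ and $\beta_k^I(L)$, where $L$ ranges over the $j$-subsets of $I$. For $j=0$, put
\[
\alpha_k^I(T,\emptyset)=\mu^I(T),\qquad\beta_k^I(\emptyset)=1 .
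\]
For $j<D$, put
\[
h^I(x)=\frac1{\|\alpha_k^I\|}\sum_{T,L}\alpha_k^I(T,L)\one_T(x),
\]
with $h^I=0$ if $\|\alpha_k^I\|=0$. For $j\ge1$, put
\begin{align}
\alpha_k^I(T,L)&=\frac1V\sum_{i\in L}\frac{B_i\one_T(X_i)}{\sqrt{h^{I-i}(X_i)}}\,\alpha_k^{I-i}(T,L-i),\label{eq_alpha}\\
\beta_k^I(L)&=\frac1V\sum_{i\in L}h^{I-i}(X_i)\,\beta_k^{I-i}(L-i).\label{eq_beta}
\end{align}
A term of \eqref{eq_alpha} with zero denominator has zero numerator, and is read as zero. Finally, for $j=D$, level $k+1$ is given by
\[
\gamma^I(L)=\frac23\sum_T\alpha_k^I(T,L)+\frac13\beta_k^I(L).
\]
The two recursions are complementary. A point at which $h$ is small gives a large $\alpha$-weight to the sets containing it. A point at which $h$ is large itself receives a large $\beta$-weight.

Let $\mathcal H=\{\sqrt{h^I}:N_0\le|I|<N\}$. Its size is at most $(eN/(KD))^{KD}\le e^{s\ell^2}$. With $\mu=\mu^{\cD_6}$, let
\[
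\hat\mu=\tfrac12\delta_\emptyset+\tfrac12\mu/\|\mu\|,
\]
or $\hat\mu=\delta_\emptyset$ if $\mu=0$.

\textit{Step 3, the total mass.}
Each nonzero $h^I$ is a mixture of indicators of sets $T_\vartheta$ with $\vartheta\in\Theta$. Hence $Qh^I\le V$. Call $I$ \emph{calm} if $Q(Y\sqrt{h^{I'}})\le V$ for every $I'\subset I$ with $N_0\le|I'|<N$. This event depends only on the marked observations in $I$, and subsets of calm sets are calm.

If $\cD_6$ is not calm, then for some $I$,
\[
G(\sqrt{h^I})=2Q(Y\sqrt{h^I})-Qh^I\ge V,
\]
so (a) holds.

Summing \eqref{eq_alpha} and \eqref{eq_beta} gives
\[
\|\alpha_k^I\|=\frac1V\sum_{i\in I}B_i\sqrt{h^{I-i}(X_i)}\,\|\alpha_k^{I-i}\|,\qquad
\|\beta_k^I\|=\frac1V\sum_{i\in I}h^{I-i}(X_i)\,\|\beta_k^{I-i}\|.
\]
Condition on the observations in $I-i$. The mean of $h^{I-i}(X_i)$ is at most $V/N$. If $I-i$ is calm, the mean of $B_i\sqrt{h^{I-i}(X_i)}$ is also at most $V/N$. Use $|I|\le N$ and $\one_{\{I\text{ calm}\}}\le\one_{\{I-i\text{ calm}\}}$. Induction on $|I|$ yields
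\[
\E\bigl[\|\alpha_k^I\|\one_{\{I\text{ calm}\}}\bigr]\le1,\qquad
\E\|\beta_k^I\|\le1,\qquad
\E\bigl[\|\mu^I\|\one_{\{I\text{ calm}\}}\bigr]\le1 .
\]
So, with probability at least $1-e^{-t}$, either (a) holds or $\|\mu\|\le e^t$. We continue in the second case.

\textit{Step 4, the weight of a good set.}
Let $U_0=\{i\in\cD_6:B_i=1,\ X_i\in A_\theta\}$. Since $A_\theta\subset T_\theta$, Lemma \ref{lem_bern} makes $|U_0|\le3V$ likely. We show that some $T$ satisfies
\begin{equation}\label{eq_T}
\log(1/\hat\mu(T))\le C(s\log\ell+t),\qquad
|\{i\in U_0:X_i\notin T\}|\le(K+1)(D+s).
\end{equation}
If $|U_0|\le(K+1)(D+s)$, take $T=\emptyset$. Otherwise, for $k=0,\dots,K$, apply the claim to $U_k$ to obtain $(L_k,T_k)$, and put
\[
U_{k+1}=\{i\in U_k\setminus L_k:X_i\in T_k\}.
\]
Each step removes at most $D+s$ indices. Thus the claim applies at every step, and $T_K$ satisfies the second part of \eqref{eq_T}. The sets $L_k$ are disjoint. Every point of $L_{k+1}$ has mark $1$ and lies in $T_k$.

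Put $I_k=\cD_6\setminus(L_{k+1}\cup\dots\cup L_K)$, so that $|I_k|=N_0+kD$. Let $a_k=-\log\mu^{I_k}(T_k)$. Since $L_0\subset I_0$,
\[
a_0\le\log\binom{N_0}D+11D\log\ell\le2D\ell .
\]
Suppose that $a_k<\infty$. For an ordering $\sigma=(i_1,\dots,i_D)$ of $L_{k+1}$, put
\[
q_\sigma=\prod_{j=1}^Dh^{I_k\cup\{i_1,\dots,i_{j-1}\}}(X_{i_j}).
\]
Every factor is positive, because $T_k$ keeps a positive $\alpha$-weight as these points are added. Unrolling \eqref{eq_alpha} and \eqref{eq_beta} gives
\[
\alpha_k^{I_{k+1}}(T_k,L_{k+1})=V^{-D}e^{-a_k}\sum_\sigma q_\sigma^{-1/2},\qquad
\beta_k^{I_{k+1}}(L_{k+1})=V^{-D}\sum_\sigma q_\sigma .
\]
The weighted arithmetic--geometric mean inequality eliminates $q_\sigma$:
\[
\tfrac23e^{-a_k}q_\sigma^{-1/2}+\tfrac13q_\sigma\ge e^{-2a_k/3}.
\]
There are $D!$ orderings, and $D!\,V^{-D}\ge(D/(eV))^D\ge\ell^{-18D}$. Hence $\gamma^{I_{k+1}}(L_{k+1})\ge\ell^{-18D}e^{-2a_k/3}$. Since $T_{k+1}\in\cT(L_{k+1})$, it follows that
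\[
a_{k+1}\le\tfrac23a_k+29D\log\ell .
\]
As $(2/3)^K\le1/\ell$, we get $a_K\le2D+87D\log\ell$. Together with $I_K=\cD_6$ and $\|\mu\|\le e^t$, this proves \eqref{eq_T} for $T=T_K$.

\textit{Step 5, from the sample to the population.}
Apply Lemma \ref{lem_vc}(i) to the fixed set $\{B=1,\ X\in A_\theta\}$, whose $Q$-mass is at most $V$. Within $E$, the complement of $T$ is a half-space or the whole space. The lemma is uniform over such sets, so \eqref{eq_T} makes it likely that
\[
Q(B\one_{A_\theta\setminus T})\le C(s\log\ell+t).
\]
By \eqref{eq_trunc}, $\E[B\mid X]\ge\frac34m(X)$. This gives (b).
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_small}]
\textit{Step 1, construction.}
Let $\Theta=\{\vartheta:Q_5(T_\vartheta)\le V/4\}$, and take $\mathcal H$ and $\hat\mu$ from Proposition \ref{prop_contract}. Put $\eta=\ell^{-3}$. For $T\subset E$, let $\hat f_T$ maximize
\[
\Lambda(f)=Q_7\bigl[2(Y\wedge\ell^3)f-(1+3\eta)f^2\bigr]
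\]
over the functions $f=(g_\vartheta\wedge\tau)\one_{E\setminus T}$ with $\vartheta\in\cN_5(E)$. The prior $\pi^E$ is the equal mixture of three components:
\begin{enumerate}
\item the law of $((2g_\vartheta)\wedge1)\one_E$, with $\vartheta$ uniform on $\cN_5(E)$;
\item the uniform law on $\mathcal H$;
\item the law of $(g_\vartheta\wedge1)\one_T+\hat f_T$, with $T\sim\hat\mu$ and then $\vartheta$ uniform on $\cN_7(T)$.
\end{enumerate}

\textit{Step 2, cases in which the comparison predictor is beaten.}
Work on the likely event of Lemma \ref{lem_vc} for $\cD_5$ and $E$, where $\xi\le Cs\ell$. Put $f^*=(g_\theta\wedge1)\one_E$. If $G(f^*)\ge3W$, then
\[
G\bigl(((2g_\theta)\wedge1)\one_E\bigr)\ge G(2f^*)=2G(f^*)-2Q(f^*)^2\ge G(f^*)+W .
\]
Passing to the neighbour of $\theta$ costs at most $Cs\ell$, and so does its prior weight. The first component therefore has $F\ge G(g_\theta\one_E)$, and we are done. Otherwise,
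\begin{equation}\label{eq_smallgain}
G(g_\theta\one_E)\le3W,\qquad Q(Yf^*)\le2W .
\end{equation}

Markov's inequality gives $Q(T_\theta)\le e^2W/\tau^2=e^2s\ell^{17}$. So $\theta\in\Theta$ is likely, by Lemma \ref{lem_bern}. Lemma \ref{lem_vc}(i) gives $Q(T_\vartheta)\le V/2+Cs\ell\le V$ for all $\vartheta\in\Theta$. Thus Proposition \ref{prop_contract} applies. In case (a), the second component has $F\ge V-32s\ell^2\ge3W$, and we are done by \eqref{eq_smallgain}.

It remains to treat case (b). Fix the set $T$ that it provides. This set is independent of $\cD_7$ and has $Q(T)\le V$.

\textit{Step 3, prediction on $T$.}
Apply Lemma \ref{lem_vc}(ii) to $\cD_7$ and $T$. It is likely that $\log|\cN_7(T)|\le C(s\log\ell+t)$, and that some $\vartheta\in\cN_7(T)$ satisfies
\begin{equation}\label{eq_onT}
G((g_\vartheta\wedge1)\one_T)\ge G(g_\theta\one_T)-C(s\log\ell+t).
\end{equation}

\textit{Step 4, prediction off $T$.}
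For every candidate $f$, the functions $(Y\wedge\ell^3)f$ and $f^2$ take values in $[0,\ell^{-4}]$. There are at most $e^{Cs\ell}$ candidates. By Lemma \ref{lem_bern}, it is likely that all these functions $\varphi$ satisfy
\[
|Q_7\varphi-Q\varphi|\le\eta Q\varphi+Cs .
\]
Using $(1+3\eta)(1-\eta)\ge1+\eta$ and \eqref{eq_trunc}, we obtain for every candidate
\[
G(f)-C\eta\,Q(Yf+f^2)-Cs\le\Lambda(f)\le(1+\eta)G(f)+Cs .
\]

Let $f^\circ=(g_\theta\wedge\tau)\one_{E\setminus T}$. By Lemma \ref{lem_vc}(ii) for $\cD_5$, some candidate $f$ has
\[
Q|f-f^\circ|\le2s+C\tau s\ell\le Cs .
\]
By \eqref{eq_smallgain}, this candidate has $Q(Yf+f^2)\le CW$, and $G(f^\circ)\le4W$. Since $\eta W=s$ and $\Lambda(\hat f_T)\ge\Lambda(f)$, it follows that $G(\hat f_T)\ge G(f^\circ)-Cs$.

Finally,
\[
G(g_\theta\one_{E\setminus T})-G(f^\circ)=Q\bigl[(g_\theta-\tau)_+(2m-g_\theta-\tau)\one_{E\setminus T}\bigr].
\]
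The integrand is nonpositive off $A_\theta$, and at most $4m$ on $A_\theta$. By (b),
\begin{equation}\label{eq_offT}
G(\hat f_T)\ge G(g_\theta\one_{E\setminus T})-C(s\log\ell+t).
\end{equation}
Add \eqref{eq_onT} and \eqref{eq_offT}. The resulting predictor has prior mass at least $e^{-C(s\log\ell+t)}$, which completes the proof.
\end{proof}

\subsection{Proof for the lower bound}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
We use two random laws. In both, $X$ takes finitely many nonzero values, called sites, and $Y/M$ is Bernoulli at each site. The remaining probability is placed on $(X,Y)=(0,1)$, where every log-linear predictor has zero loss. It suffices to bound the average excess risk from below.

\textit{Step 1, the term $s\log(ed/s)$.}
If $d\ge2s$, put $k=\lfloor\log_2(d/s)\rfloor$. Take $s$ disjoint groups of $2^k$ coordinates, each indexed by $\omega\in\{0,1\}^k$. For each group and each $a\le k$, define a site whose coordinate $\omega$ in that group is $\log(M(1+2\omega_a)/4)$, and whose other coordinates vanish. If $d<2s$, put $k=1$ and take the first $s$ basis vectors as sites. In either case, every assignment of the values $M/4$ and $3M/4$ to the $sk$ sites is realized by an $s$-sparse log-linear predictor.

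Choose the conditional means uniformly among these assignments. Give each site probability $1/(2\max\{n,sk\})$. A site is unobserved with probability at least $1/2$, and the posterior variance of its mean is then $M^2/16$. The average excess risk is thus at least
\[
\frac{M^2sk}{64\max\{n,sk\}}\ge cM^2\min\Bigl\{1,\frac{s\log(ed/s)}n\Bigr\}.
\]
This proves the theorem when $n/s$ is below any fixed universal constant.

\textit{Step 2, the iterated logarithm.}
Now put $k=\lfloor s/3\rfloor$, and let $J$ be the largest integer with $4^J\le\log_2(n/k)$. We may assume that $J$ exceeds a universal constant. Then $J\ge c\log\log(e^e+n/s)$. Define
\[
b_j=2^{J(2^{J-j}-1)}\quad(0\le j\le J),\qquad q_j=b_{j+1}/b_j\quad(0\le j<J).
\]
We have $b_J=1$ and $b_{j+1}^2=2^{-J}b_j$. The $q_j$ are increasing and at most $1/2$. Consider the measure
\[
\Gamma=\delta_{1/2}+\sum_{j<J}b_jq_j^{-j}\delta_{q_j},
\qquad\text{with moments}\quad a_i=\int q^i\,\Gamma({\rm d}q).
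\]
Its total mass $a_0$ is an integer. Since the $q_j$ increase, $b_jq_j^{i-j}\le b_i$ for $0\le i\le J$. Hence $a_i\le(J+1)b_i$ for $i\le J$, while $a_i\ge b_i$ for $i<J$. It follows that
\begin{equation}\label{eq_moments}
a_{i+1}^2/a_i\le(J+1)^22^{-J}\quad(i<J),\qquad a_i\le J+1\quad(i\ge J).
\end{equation}

Take $k$ disjoint groups of three coordinates. In each group, place the sites $(1,x,x^2)$ for $x=1,\dots,a_0$. Give each site probability $r/n$, where $r=J/10$. This is possible for large $J$, because
\[
ra_0\le J(J+1)2^{J2^J}\le2^{4^J}\le n/k .
\]
Draw the Bernoulli parameters of all sites independently from $\Gamma/a_0$. At a site with parameter $q$, predicting $Mp$ instead of $0$ lowers the risk by $(M^2r/n)(2qp-p^2)$. We measure these savings in units of $M^2r/n$.

With probability at least $1-(1-1/a_0)^{a_0}\ge1/2$, a group contains a site $x_0$ with parameter $1/2$. The predictor $(M/2)e^{-\kappa(x-x_0)^2}$ is log-linear in the coordinates of that group, and its saving tends to $1/4$ as $\kappa\to\infty$. In a group with no such site, the prediction can tend to zero. So the supremum of the savings of $s$-sparse log-linear predictors has mean at least $k/8$.

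Among estimators, the average saving is maximized by the posterior mean. At each site, it depends only on the number $\nu\sim{\rm Bin}(n,r/n)$ of visits and the number $i$ of nonzero responses. Its average saving per group is
\[
\E\sum_{i=0}^\nu\binom\nu i
\frac{\bigl(\int q^{i+1}(1-q)^{\nu-i}\,\Gamma({\rm d}q)\bigr)^2}{\int q^i(1-q)^{\nu-i}\,\Gamma({\rm d}q)} .
\]
For $i<J$, the fraction is at most $2^\nu a_{i+1}^2/a_i$. For $i\ge J$, it is at most $a_{i+1}$. We have $\E4^\nu\le e^{3r}$, and $\E\binom\nu i\le r^i/i!\le(e/10)^i$ for $i\ge J$. By \eqref{eq_moments}, the saving per group is at most
\[
(J+1)^22^{-J}e^{3J/10}+(J+1)\sum_{i\ge J}(e/10)^i .
\]
This is below $1/16$ for large $J$. The average excess risk is therefore at least
\[
\frac{kM^2r}{16n}\ge cM^2\,\frac{s\log\log(e^e+n/s)}n .
\]
Taking the larger of the two bounds proves the theorem.
\end{proof}

\subsection{Lemmas}\label{sc_lemmas}

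We keep the normalization and notation of Appendix \ref{sc_fast}.

\begin{lemma}\label{lem_agg}
Let $\bar p$ be the aggregate, on one block, of a fixed prior $\pi$ on $[0,1]$-valued predictors. Then
\[
\E\int\exp\Bigl\{\frac{G(g)-G(\bar p)+\frac14Q(g-\bar p)^2}{32}\Bigr\}\pi({\rm d}g)\le1 .
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote expectation given the first $i-1$ observations. Put $\phi_i(g)=1+z_i(g)+z_i(g)^2$ and $\Delta_i(g)=g(X_i)-p_i(X_i)$. We have $16z_i=\Delta_i(2Y_i-b)$, where $b=\frac32p_i(X_i)+\frac12g(X_i)\in[0,2]$. Given $X_i$ and the past, the mean of $(2Y_i-b)^2$ is at most
\[
4m(X_i)(1-b)+b^2\le\max\{b^2,(2-b)^2\}\le4 .
\]
Thus $\E_iz_i^2\le\E_i\Delta_i^2/64$. Moreover, $\int z_i\,{\rm d}\rho_i=-\frac1{32}\int\Delta_i^2\,{\rm d}\rho_i$. Hence $\E_i\int\phi_i\,{\rm d}\rho_i\le1$. Telescoping \eqref{eq_update} gives
\[
\E\int\prod_i\phi_i\,{\rm d}\pi\le1 .
\]

Next, $(1+z+z^2)^{-1}\le1-z+z^2$ for all real $z$. So $\E_i[1/\phi_i(g)]\le e^{-c_i(g)}$, where
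\[
c_i(g)=\tfrac1{16}\bigl[R(p_i)-R(g)+\tfrac14\E_i\Delta_i(g)^2\bigr].
\]
Therefore $\E\int\prod_i(e^{c_i}/\phi_i)\,{\rm d}\pi\le1$. The Cauchy--Schwarz inequality gives $\E\int\exp(\frac12\sum_ic_i)\,{\rm d}\pi\le1$. We conclude by the convexity of $c_i(g)$ in $p_i$.
\end{proof}

The following form of Bernstein's inequality is standard \cite[Chapter 2]{BLM}.

\begin{lemma}\label{lem_bern}
If $0\le f\le b$ and $0<\eta\le1$, then with probability at least $1-2e^{-t}$,
\[
|Q_jf-Qf|\le\eta Qf+2bt/\eta .
\]
\end{lemma}

\begin{lemma}\label{lem_vc}
Let $A$ be a fixed set in the space of one (possibly marked) observation, and let $t\ge1$. Put $\xi=C[s\log(e+Q(A)/s)+t]$. The following statements are likely.
\begin{itemize}
\item[(i)] $Q(A\cap Z)\le2Q_j(A\cap Z)+\xi$ for every Boolean combination $Z$ of two half-spaces in $x\in\R^s$.
\item[(ii)] If $A$ depends only on $x$, then $\log|\cN_j(A)|\le\xi$. Moreover, every $\vartheta$ and its neighbour $\vartheta'$ satisfy
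\[
Q\bigl(|g_\vartheta\wedge a-g_{\vartheta'}\wedge a|\one_A\bigr)\le2s+a\xi,\qquad0<a\le2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use the relative deviation bound \cite[Theorem 4.2]{Vap}. Let $\Pi$ be the number of traces of a class of sets on $2N$ independent observations. With probability at least $1-e^{-t}$, every set $Z'$ of the class satisfies
\[
Q(Z')-Q_j(Z')\le2\sqrt{Q(Z')\,[\log(4\E\Pi)+t]}.
\]
The sets $Z$ have VC dimension at most $v=Cs$. For the sets $A\cap Z$, Sauer's lemma gives $\Pi\le e^v(1+\nu/v)^v$, where $\nu$ counts the observations in $A$ and has mean $2Q(A)$.

For $0<\zeta\le1$, we have $(1+\nu/v)^v\le\zeta^{-v}e^{\zeta\nu}$ and $\E e^{\zeta\nu}\le e^{2\zeta\E\nu}$. Taking $\zeta=v/(v+\E\nu)$ gives $\log\E\Pi\le Cs\log(e+Q(A)/s)$. This proves (i).

By \cite{Hau}, a $[0,1]$-valued class of pseudo-dimension $v$ has an $L_1$ cover of radius $\delta\le1$ and size at most $e(v+1)(2e/\delta)^v$, for every probability measure. The functions $g_\vartheta\wedge2$ have pseudo-dimension at most $s+1$. Hence
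\[
\log|\cN_j(A)|\le Cs\log(e+Q_j(A)/s),
\]
and Lemma \ref{lem_bern} gives the first part of (ii). For the second part, apply (i) to $Z=\{g_\vartheta>z\}\triangle\{g_{\vartheta'}>z\}$ and integrate over $0<z<a$.
\end{proof}

The next proof follows the reverse martingale argument of \cite{ACSZ}.

\begin{lemma}\label{lem_lev}
Let $Z,Z_1,\dots,Z_N$ be i.i.d.\ in $\R^s$, and let $H=\sum_{i\le N}Z_iZ_i^\top$. Then
\[
\E\exp\Bigl\{\frac N{16}\E_Z[1\wedge\lambda_H(Z)]\Bigr\}\le e^s .
\]
\end{lemma}

\begin{proof}
Put $H_i=\sum_{j\le i}Z_jZ_j^\top$ and
\[
l_i=Z_i^\top H_i^+Z_i=\frac{\lambda_{H_{i-1}}(Z_i)}{1+\lambda_{H_{i-1}}(Z_i)}\in[0,1],
\]
with $\infty/\infty=1$. The sums below are over $N/2<i\le N$.

Condition on the multiset $\{Z_1,\dots,Z_i\}$ and on $Z_{i+1},\dots,Z_N$. This determines $l_{i+1},\dots,l_N$. By exchangeability, the conditional mean of $l_i$ is ${\rm rank}(H_i)/i\le s/i$. Since $e^l\le1+2l$ on $[0,1]$, successive conditioning gives
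\[
\E e^{\sum l_i}\le e^{2s\sum1/i}\le e^{2s}.
\]

Let $\bar l_i=\E[l_i\mid Z_1,\dots,Z_{i-1}]$. Since $e^{-l}\le1-l/2$ on $[0,1]$, we have $\E e^{\sum(\bar l_i/2-l_i)}\le1$. The Cauchy--Schwarz inequality gives $\E e^{\sum\bar l_i/4}\le e^s$. Finally, $H_{i-1}\preceq H$ implies $\bar l_i\ge\frac12\E_Z[1\wedge\lambda_H(Z)]$.
\end{proof}

We end with the sparsification theorem of Batson, Spielman and Srivastava \cite[Theorem 3.1]{BSS}, applied on the span of the vectors with their parameter equal to $4$.

\begin{lemma}\label{lem_bss}
For any finite family of vectors $v_i\in\R^k$, there are weights $\omega_i\ge0$, at most $4k$ of them nonzero, such that
\[
\sum_iv_iv_i^\top\preceq\sum_i\omega_iv_iv_i^\top\preceq9\sum_iv_iv_i^\top .
\]
\end{lemma}

\begin{thebibliography}{99}

\bibitem{AG} Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. \emph{IEEE Trans. Inform. Theory}, 62:3721--3730.

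\bibitem{ACSZ} Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. In \emph{Proc. FOCS}.

\bibitem{AL} Alquier, P. and Lounici, K. (2011). PAC-Bayesian bounds for sparse regression estimation with exponential weights. \emph{Electron. J. Stat.}, 5:127--145.

\bibitem{BC} Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

\bibitem{BSS} Batson, J., Spielman, D.~A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721.

\bibitem{BLM} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem{Cat04} Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Lecture Notes in Mathematics 1851. Springer.

\bibitem{Cat12} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48:1148--1185.

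\bibitem{CS} Clarkson, K.~L. and Shor, P.~W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421.

\bibitem{Cohen} Cohen, M.~B., Lee, Y.~T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In \emph{Proc. ITCS}.

\bibitem{DT} Dalalyan, A.~S. and Tsybakov, A.~B. (2012). Mirror averaging with sparsity priors. \emph{Bernoulli}, 18:914--944.

\bibitem{FW} Forster, J. and Warmuth, M.~K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64:76--102.

\bibitem{Hau} Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232.

\bibitem{LBW} Lee, W.~S., Bartlett, P.~L., and Williamson, R.~C. (1998). The importance of convexity in learning with squared loss. \emph{IEEE Trans. Inform. Theory}, 44:1974--1980.

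\bibitem{LR} Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

\bibitem{LW} Littlestone, N. and Warmuth, M.~K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

\bibitem{Mai} Mai, T.~T. (2024). High-dimensional prediction for count response via sparse exponential weights. arXiv preprint, October 2024.

\bibitem{MVZ} Mourtada, J., Va\v{s}kevi\v{c}ius, T., and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

\bibitem{QRZ} Qian, J., Rakhlin, A., and Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

\bibitem{RST} Rakhlin, A., Sridharan, K., and Tsybakov, A.~B. (2017). Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23:789--824.

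\bibitem{RT} Rigollet, P. and Tsybakov, A.~B. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.}, 39:731--771.

\bibitem{Rob} Robbins, H. (1956). An empirical Bayes approach to statistics. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, 1:157--163.

\bibitem{HZC} van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.

\bibitem{Vap} Vapnik, V.~N. (1998). \emph{Statistical Learning Theory}. Wiley.

\bibitem{Win} Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. \emph{Machine Learning}, 106:119--141.

\bibitem{ZA} Zilberman, O. and Abramovich, F. (2024). High-dimensional regression with a count response. arXiv:2409.08821.

\end{thebibliography}
\end{document}
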